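# On the number of layers that deep Gaussian processes need to learn compositional functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a strict depth hierarchy for deep Gaussian process priors. For every $L$, consider the bivariate functions obtained by nesting $L+1$ univariate Lipschitz functions. A standard deep Gaussian process with $L+1$ layers of width two attains the minimax rate $n^{-1/3}$ on this class, up to logarithms. With $L$ layers of any fixed width, the posterior is slower by a power of $n$. The lower bound allows squared exponential and Matérn kernels, separately learned length scales in every unit, skip connections, and polynomially many hyperparameters. Lipschitz smoothness is a threshold: smoother compositions are learned optimally at a depth that does not depend on how many functions are composed.

## 1 Introduction

A deep Gaussian process (GP) [7] feeds the output of one layer of GPs into the next, and its user must decide how many layers to take. Giordano, Ray and Schmidt-Hieber [11] showed that one is not enough: on generalized additive models, every mean-zero GP prior misses the minimax rate by a power of the sample size. Priors that are at least as deep as the target achieve nearly minimax rates [6, 9]. The discussion in [11] asks whether a deep GP of fixed depth has limitations of its own on more highly structured functions.

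We show that it does, at every depth. We use a class $\mathcal G_q$ of $q$ nested Lipschitz functions, where $\mathcal G_2$ consists of generalized additive models. The minimax rate is $n^{-1/3}$ for all $q$. A standard deep GP attains this rate, up to logarithms, if and only if it has at least $q$ layers. No fixed increase in width makes up for a single missing layer. The lower bound holds for a broad family of architectures and kernels, with only two input variables.

The conclusion changes when the composed functions have smoothness greater than one. Width can then replace depth. For twice differentiable components in two input dimensions, three layers are enough for every $q$.

Earlier lower bounds on contraction rates in this area concern priors that are themselves Gaussian [1, 5, 11]. They use conjugacy or the concentration function of a Gaussian measure. Ohn [17] notes that the available bounds for compositional targets do not cover even a single GP with data-driven hyperparameters. The papers [8, 12] study deep GP priors as the depth tends to infinity, but do not compare statistical rates. For ReLU networks, depth separations are known from [19, 23], and Safran [21] recently separated all adjacent depths. Those arguments rely on the piecewise algebraic structure of the networks, and the targets in [21] have growing dimension. To our knowledge, no published result separates two fixed depths of a deep GP beyond the case in [11].

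Counting parameters cannot give our lower bound, because the shallower prior may use more parameters than the target has. Instead we regard a deep GP as a data structure in which each layer makes one round of memory accesses. We adapt cell sampling [13, 18] and round-by-round arguments from communication complexity [15, 16] to Gaussian priors. The main obstacle is that a Lipschitz composition on a small box involves only a small part of each component, so sampling a small box gives no contradiction. We overcome this by using components at separated scales, and by proving that the sampled inputs stay spread out over all the components that have not yet been reached.

## 2 Main results

### 2.1 Problem setup and deep Gaussian process priors

Fix $d\ge2$. As in [11], we observe the white noise model
$$dY_x=f(x)\,dx+n^{-1/2}dW_x,\qquad x\in[0,1]^d .$$
The posterior for a prior $\Pi_n$ *contracts at $f_0$ at rate $\varepsilon_n$* if $E_{f_0}\Pi_n(\|f-f_0\|>\varepsilon_n\mid Y)\to0$. It contracts *uniformly* over a class if the supremum of this expectation over the class tends to zero.

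**Notation.** We write $\|\cdot\|$ for the norm of $L^2[0,1]^d$, $|v|$ and $|v|_2$ for the maximum and Euclidean norms of a vector, and $|D|$ for the Lebesgue measure of a set. Kullback–Leibler divergence and mutual information are $\mathrm{KL}$ and $I$. Constants $C$ do not depend on $n$ and may change from line to line.

A *deep GP prior of depth $L$ and width $w$* is generated as follows. Draw a hyperparameter $\lambda$ from a hyperprior $\pi_n$. Given $\lambda$, draw independent, jointly measurable, mean-zero GPs $G_{\ell i}$ on $\mathbb R^r$ with kernels $K_{\ell i}(\lambda,\cdot,\cdot)$, for $\ell\le L$ and $i\le w$. We call these the units. Set
$$z_{\ell i}(x)=G_{\ell i}\big(T_{\ell i}(\lambda,x,z_{<\ell}(x))\big),\qquad f(x)=T\big(\lambda,x,z_{\le L}(x)\big).\tag{1}$$
Here $z_{<\ell}$ collects the outputs of all earlier layers. The deterministic maps $T_{\ell i}$ and $T$ can express length scales, amplitudes, mean functions, skip connections, linear mixing and nonlinear links. The integers $L,w,r$ are fixed, and everything else may depend on $n$. Since units can be left unused, smaller depths and widths are included.

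**Definition 1.** A kernel on $\mathbb R^r$ is *$\Gamma$-local* if it is a finite sum $\sum_c\phi_c(u)\phi_c(u')$ with the following properties. Each $\phi_c$ is measurable and vanishes outside a closed axis-parallel cube $\Delta_c$, and no point lies in more than $\Gamma$ of the concentric tripled cubes $3\Delta_c$.

Neither the number of cubes nor their sizes are restricted.

**Assumption 1.** There are constants $0<\kappa<1/3$ and $C_0,C_1\ge1$, numbers $M_n\ge n$ with $\log M_n=n^{o(1)}$, and sets $\Lambda_n\subset[-M_n,M_n]^{p_n}$ such that, for large $n$,
$$p_n\le n^{1/3-\kappa},\qquad \pi_n(\Lambda_n)\ge1-e^{-n},$$
and the following hold for all $R\ge M_n$, with $\lambda$ restricted to $\Lambda_n$.

(a) Each $F\in\{T,T_{\ell i},K_{\ell i}\}$, as a function of all its arguments, satisfies $|F(v)|\le R^{C_0}$ and $|F(v)-F(v')|\le R^{C_0}|v-v'|^{1/C_0}$ for $|v|,|v'|\le R$.

(b) Each $K_{\ell i}(\lambda,\cdot,\cdot)$ is within $1/R$ of a $(\log R)^{C_1}$-local kernel, uniformly on $[-R,R]^r\times[-R,R]^r$.

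Condition (a) permits inverse length scales and amplitudes that grow faster than any power of $n$. Condition (b) is automatic for the usual radial kernels.

**Lemma 1.** *Condition (a) implies condition (b) for kernels of the form $\int_{[0,\infty)}e^{-t|u-u'|_2^2}\mu(dt)$, where $\mu$ is a finite measure that may depend on $n$ and $\lambda$.*

This covers the squared exponential, Matérn and rational quadratic kernels. Each unit can learn its own anisotropy through $T_{\ell i}$. Additive kernels are obtained by summing several units of one layer.

### 2.2 Lower bounds for posterior contraction at fixed depth

For $q\ge2$, let $\mathcal G_q$ consist of the functions
$$f_0(x)=g_q\Big(x_2+g_{q-1}\big(x_2+\cdots+g_2(x_2+g_1(x_1))\cdots\big)\Big),$$
where $g_1,\dots,g_q:[0,2]\to[0,1]$ are 1-Lipschitz. The class has $\varepsilon$-entropy $O(1/\varepsilon)$ and contains a univariate Lipschitz ball. Its minimax rate is therefore $n^{-1/3}$.

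**Theorem 2.** *Let $\Pi_n$ be deep GP priors of depth $L$ and width $w$ satisfying Assumption 1, and put*
$$\eta=\frac{\kappa}{21(2w+2)^L},\qquad\varepsilon_n=n^{-1/3+\eta}.$$
*There are $f_n\in\mathcal G_{L+1}$ such that, for large $n$,*
$$\Pi_n(\|f-f_n\|\le\varepsilon_n)\le2\exp(-n^{1/3+5\eta}).\tag{2}$$
*If also $\Pi_n(\|f\|\le\varepsilon_n)\ge e^{-Cn\varepsilon_n^2}$ for some $C$, then*
$$E_{f_n}\Pi_n(\|f-f_n\|>\varepsilon_n\mid Y)\to1 .$$

The additional hypothesis is the usual prior mass condition at the zero function. For priors that do not change with $n$ it can be dropped, and a single function defeats all widths at once.

**Theorem 3.** *Take any countable family of deep GP priors of depth $L$ and arbitrary widths, each independent of $n$ and satisfying Assumption 1. There is one function $f_0\in\mathcal G_{L+1}$ at which no member of the family contracts at its rate $n^{-1/3+\eta}$ from Theorem 2.*

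The theorem of [11] holds for all kernels, but no such statement is possible beyond depth one. To see this, take an $n^{-1/3}$-net $f_1,\dots,f_J$ of $\mathcal G_q$ with $\log J=O(n^{1/3})$. Let the first layer output a standard normal variable $z$ that is constant in $x$. Split $\mathbb R$ into $J$ intervals of equal normal probability, and put $F(x,z)=f_j(x)$ on the $j$th interval. A second layer with kernel $F(x,z)F(x',z')$ produces $\zeta f_j$, with $\zeta$ standard normal and $j$ uniform. By Lemma 7(c) below, this prior attains the rate $Cn^{-1/3}$. It encodes the entire net in the digits of one real number, which condition (a) rules out.

### 2.3 Upper bounds for a specific class of deep Gaussian processes

Let $\Pi^{L,w}$ be the law of
$$f=\mathrm{clip}\circ G_L\circ\cdots\circ\mathrm{clip}\circ G_1 .\tag{3}$$
The hidden layers have $w$ units, the last layer has one, and $\mathrm{clip}$ truncates each coordinate to $[-1,1]$. Each unit has kernel $\exp(-\sum_ja_j^2(u_j-u_j')^2)$. Its vector $a$ of positive integers is drawn independently, with probability proportional to $\exp(-\prod_ja_j)$.

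This is the fixed-architecture prior of Castillo and Randrianarisoa [6] with a different hyperprior. It does not depend on $n$. It satisfies Assumption 1 with $M_n=n^2$ and any $\kappa<1/3$.

**Theorem 4.** *Let $q,w\ge2$. If $L\ge q$, the posterior for $\Pi^{L,w}$ contracts uniformly over $\mathcal G_q$ at rate $n^{-1/3}(\log n)^C$. If $L<q$, there are $\eta>0$ and $f_0\in\mathcal G_q$ such that it does not contract at $f_0$ at rate $n^{-1/3+\eta}$.*

Thus $2q-1$ units in $q$ layers achieve a rate that no fixed number of units in $q-1$ layers can achieve.

We next consider smoother compositions on an arbitrary graph. Put $v_j=x_j$ for $j\le d$, and
$$v_j=g_j\big((v_i)_{i\in A_j}\big),\qquad d<j\le m,$$
where $A_j\subset\{1,\dots,j-1\}$ has $t_j\ge1$ elements. Let $\mathcal C$ be the class of functions $v_m$ obtained as each $g_j$ ranges over a fixed ball of the Hölder space $C^{\beta_j}(\mathbb R^{t_j})$. Write $\beta=\min_j\beta_j$ and $\alpha=\min_j\beta_j/t_j$.

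**Theorem 5.** *Suppose that $\beta>1$, and let $s\ge0$ be an integer with $\beta^{s+1}\ge\alpha d$. If $L\ge2s+1$ and $w$ is a sufficiently large constant, then the posterior for $\Pi^{L,w}$ contracts uniformly over $\mathcal C$ at rate $n^{-\alpha/(2\alpha+1)}(\log n)^C$.*

Up to logarithms, this is the compositional minimax rate of [22]. The required depth depends on neither the size nor the depth of the graph. For instance, take $d=2$ and restrict the components of $\mathcal G_q$ to a ball of $C^2$. Then $\alpha=\beta=2$, and three layers attain the minimax rate $n^{-2/5}$, up to logarithms, for every $q$. The construction uses the idea of solving a recursion by Newton steps applied to all its stages in parallel [2].

## 3 Discussion

Theorems 4 and 5 indicate when depth is statistically necessary. For a smooth component, evaluation near the correct argument is useful, because a Taylor expansion corrects the error afterwards. All components can then be evaluated simultaneously. A Lipschitz component allows no such correction, and the components must be evaluated in order.

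The critical depth in Theorem 4 is exact, but we do not determine the rate below that depth. Our exponent $\eta$ is small and decreases with $w$. We do not know whether it can be made independent of $w$, and we do not treat widths that grow with $n$. Nor do we claim that the depth in Theorem 5 is the smallest possible.

The lower bounds concern the posterior distribution. The posterior mean averages many networks and could behave differently. Our assumptions also leave out kernels that fail condition (b), and heavy-tailed hyperpriors such as the horseshoe unless they are truncated at $M_n$. On the other hand, (2) is a statement about the prior alone, so it can be used in other observation models.

## 4 Proofs

Throughout this section $q=L+1$, $n$ is large, and
$$S=n^{1/3+5\eta},\qquad\gamma_k=7\eta(2w+2)^{q-k},\qquad N_k=Sn^{-\gamma_k}\quad(1\le k\le q).$$
Thus $\gamma_1=\kappa/3$ and $1\le N_1<\dots<N_q=n^{1/3-2\eta}$. We will repeatedly use a form of Shearer's inequality; see [14].

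**Lemma 6.** *Let $P$ be a product probability measure on finitely many coordinates, and let $Q$ be another probability measure on the same space. Let $J_s$ be sets of coordinates, indexed by a finite measure space with measure $\mu$. Suppose $\mu\{s:m\in J_s\}\le p$ for every coordinate $m$. Then the marginals satisfy*
$$\int\mathrm{KL}(Q_{J_s}\|P_{J_s})\,d\mu\le p\,\mathrm{KL}(Q\|P).\tag{4}$$
*If each event $F_s$ depends only on the coordinates in $J_s$, then*
$$\int Q(F_s)\,d\mu\le p\,\mathrm{KL}(Q\|P)+2\int P(F_s)\,d\mu.\tag{5}$$

*Proof.* The chain rule gives $\mathrm{KL}(Q\|P)=\sum_m\delta_m$, where $\delta_m=E_Q\mathrm{KL}(Q_{m\mid<m}\|P_m)$. By convexity, conditioning on fewer coordinates can only decrease this expectation. Hence $\mathrm{KL}(Q_J\|P_J)\le\sum_{m\in J}\delta_m$, and integrating gives (4). The variational formula for $\mathrm{KL}$, applied to the indicator of $F_s$, gives
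$$Q(F_s)\le\mathrm{KL}(Q_{J_s}\|P_{J_s})+\log\big(1+(e-1)P(F_s)\big).$$
This proves (5). ∎

### 4.1 Reducing posterior contraction to the prior mass of a finite network

The next two lemmas are proved in the supplement. Parts (a) and (c) of the first are standard [5, 10].

**Lemma 7.** *Let $\Pi$ be a prior on $L^2[0,1]^d$, and put $\varphi(\delta)=-\log\Pi(\|f-f_0\|\le\delta)$.*

*(a) If $\varphi(\delta)<\infty$, every measurable set $A$ satisfies*
$$E_{f_0}\Pi(A\mid Y)\le e^{-n\delta^2/8}+e^{n\delta^2+\varphi(\delta)}\Pi(A).$$

*(b) Suppose that $\Pi$ and $f_0$ do not depend on $n$, and that the posterior contracts at $f_0$ at rate $\varepsilon_n=n^{-1/3+\eta}$. Then $\varphi(\varepsilon_n)=O(n\varepsilon_n^2)$.*

*(c) Suppose that $\varphi(\delta)\le n\delta^2$, and that a set of prior mass at least $1-e^{-2n\delta^2}$ is covered by at most $e^{n\varepsilon^2/4}$ balls of radius $\varepsilon\ge2\delta$. Then*
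$$E_{f_0}\Pi(\|f-f_0\|>4\varepsilon\mid Y)\le4e^{-n\delta^2/8}.$$

Let $\mathcal A(f_0)$ be the set of functions $f$ with $|\{x:|f(x)-f_0(x)|\le3\varepsilon_n\}|\ge1/2$.

**Lemma 8.** *Under Assumption 1, there are $\Gamma=n^{o(1)}$ and priors $\tilde\Pi_n$, given by the recursion (1) with the following modifications.*

- *The hyperparameter $\lambda$ takes at most $\exp(n^{1/3-\kappa+o(1)})$ values.*
- *Each unit is a finite sum $\sum_c\xi_c\phi_c$. The functions $\phi_c$ depend on the unit and on $\lambda$, and satisfy Definition 1.*
- *The coefficients of all units are i.i.d., are independent of $\lambda$, and take at most $e^\Gamma$ values.*

*These priors satisfy, for every $f_0\in L^2[0,1]^d$,*
$$\Pi_n(\|f-f_0\|\le\varepsilon_n)\le\tilde\Pi_n(\mathcal A(f_0))+Ce^{-n}.$$

By adding zero functions, we may assume that the index sets do not depend on $\lambda$. We then also regard $\tilde\Pi_n$ as the product law of $(\lambda,\xi)$, and write $\xi^{(k)}$ for the coefficients of layer $k$.

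### 4.2 A general procedure for revealing a network one layer at a time

We first divide the inputs of a unit into small classes that share few coefficients.

**Lemma 9.** *Let $(\phi_c)$ satisfy Definition 1. Let $\nu$ be a non-atomic probability measure on $D$, let $u:D\to\mathbb R^r$ be measurable, and let $\tau>0$. Call $c$ heavy if $\nu(u\in3\Delta_c)>\tau$, and light otherwise. There are at most $\Gamma/\tau$ heavy indices. Moreover, $D$ has a finite partition into classes of measure at most $\tau$ such that, for every light $c$, the function $\phi_c\circ u$ vanishes outside at most $3^r$ classes.*

*Proof.* The first claim follows from $\sum_c\nu(u\in3\Delta_c)\le\Gamma$.

For light $c$, let $l$ be the side length of $\Delta_c$. At most $3^r$ half-open dyadic cubes with side length in $(l/2,l]$ meet $\Delta_c$, and they all lie in $3\Delta_c$. Collect these cubes over all light $c$, and keep those that are maximal under inclusion. The maximal cubes are disjoint, their preimages under $u$ have measure at most $\tau$, and each light $\Delta_c$ is covered by at most $3^r$ of them. Take these preimages as classes. Split the rest of $D$ into finitely many classes of measure at most $\tau$. ∎

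Now let $\omega$ be any random element. Suppose that $(\lambda,\xi)$ has conditional law $Q_\omega$ given $\omega$, where
$$\mathrm{KL}(Q_\omega\|\tilde\Pi_n)\le S.\tag{6}$$
Let $f$ be the network defined by $(\lambda,\xi)$. Let $X$ be uniform on $[0,1]^d$ and independent of $(\omega,\lambda,\xi)$. The next lemma determines $f$ on a fairly large set containing $X$, while revealing little about $\omega$.

**Lemma 10.** *After adding independent randomness, there are σ-fields*
$$\mathcal T_0\subset\mathcal T_1^-\subset\mathcal T_1\subset\dots\subset\mathcal T_L^-\subset\mathcal T_L$$
*and random sets $[0,1]^d=D_0\supset\dots\supset D_L\ni X$, with $D_k$ determined by $\mathcal T_k^-$. Writing $\nu_k$ for the uniform distribution on $D_k$, the following hold for $1\le k\le L$.*

1. *Given $(\mathcal T_k,\omega,\xi)$, the point $X$ has law $\nu_k$.*
2. *$\mathcal T_k$ determines $\lambda$ and the outputs of the first $k$ layers on all of $D_k$.*
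3. *$I(\omega;\mathcal T_k^-)\le N_k^2/N_{k+1}$, and $I(\omega;\mathcal T_L)=o(N_q)$.*
4. *$1/|D_k|=O_P(N_k^2/N_{k+1})$.*
5. *If a random set $U$ is determined by $(\omega,X)$ and $\nu_{k-1}(U)=O_P(1/N_k)$, then $\nu_k(U)=O_P(1/N_k)$.*

*Proof.* Put
$$B_k=\lceil n^{2\gamma_{k+1}}\rceil,\qquad\tau_k=n^{2\gamma_{k+1}}/S.$$
Since $\gamma_k=(2w+2)\gamma_{k+1}$ and $4\gamma_{k+1}\le\gamma_1<1/3$, we have
$$B_k^w\tau_k\le2^w/N_k,\qquad\tau_k\le n^{-2\gamma_{k+1}}.\tag{7}$$
Let $h_k=(h_{ki})_{i\le w}$ be random functions $\mathbb N\to\{1,\dots,B_k\}$. All their values are uniform and independent of each other and of everything else.

*Construction.* Start with $\mathcal T_0=\sigma(\lambda)$, so that properties 1 and 2 hold for $k=0$. Suppose they hold for $k-1$. Then $\mathcal T_{k-1}$ determines the input $u_i(x)$ of each unit $i$ of layer $k$, for all $x\in D_{k-1}$. Apply Lemma 9 to this unit with $\nu_{k-1}$ and $\tau_k$. Number the classes, and let $a_i(x)$ be the number of the class containing $x$. Define
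$$H_k(x)=\big(h_{ki}(a_i(x))\big)_{i\le w},\qquad D_k=\{x\in D_{k-1}:H_k(x)=H_k(X)\}.$$
Let $\mathcal T_k^-$ be generated by $\mathcal T_{k-1}$, $h_k$ and $H_k(X)$. To obtain $\mathcal T_k$, reveal two groups of coefficients of layer $k$:

- the light coefficients for which $\phi_c\circ u_i$ is not identically zero on $D_k$, whose index set we call $\mathcal R$;
- all heavy coefficients.

Each choice depends on finitely many finite-valued variables, so the construction is measurable.

*Properties 1 and 2.* Given $(\mathcal T_{k-1},h_k,\omega,\xi)$, the point $X$ has law $\nu_{k-1}$. Conditioning further on $H_k(X)$ changes this law to $\nu_k$, and the revealed coefficients are then already determined. Property 2 holds because every coefficient that affects layer $k$ on $D_k$ has been revealed.

*Property 3.* Given $\mathcal T_{k-1}$, the pair $(X,h_k)$ is independent of $(\omega,\xi)$. In particular,
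$$I(\omega;\mathcal T_k^-)=I(\omega;\mathcal T_{k-1}).\tag{8}$$
A light index of unit $i$ belongs to $\mathcal R$ only if one of its at most $3^r$ classes has the same $h_{ki}$-value as the class of $X$. Given $(\mathcal T_{k-1},\omega)$, this has probability at most
$$p=3^r(\tau_k+1/B_k)\le Cn^{-2\gamma_{k+1}}.$$

Let $P$ be the product law of $\xi^{(k)}$ under $\tilde\Pi_n$. Let $Q$ be its conditional law given $(\mathcal T_{k-1},\omega)$, which is also its conditional law given $(\mathcal T_k^-,\omega)$. The σ-field $\mathcal T_{k-1}$ is determined by $\lambda$, the coefficients of earlier layers, and variables independent of $(\omega,\lambda,\xi)$. Convexity, the chain rule and (6) therefore give
$$E\,\mathrm{KL}(Q\|P)\le E\,\mathrm{KL}\big(\mathrm{Law}(\xi^{(k)}\mid\omega,\lambda,\xi^{(1)},\dots,\xi^{(k-1)})\,\big\|\,P\big)\le S.$$
Mutual information is at most the average divergence from any reference law. Hence (4) yields
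$$I(\omega;\xi_{\mathcal R}\mid\mathcal T_k^-)\le E\,\mathrm{KL}(Q_{\mathcal R}\|P_{\mathcal R})\le pS.$$

The heavy coefficients have total entropy at most $w\Gamma^2/\tau_k$. Round $k$ thus adds at most $Sn^{-2\gamma_{k+1}+o(1)}$ to the information about $\omega$. Initially,
$$I(\omega;\mathcal T_0)\le n^{1/3-\kappa+o(1)}\le Sn^{-2\gamma_1}.$$
Since the $\gamma_k$ decrease, we obtain
$$I(\omega;\mathcal T_k)\le Sn^{-2\gamma_{k+1}+o(1)}\qquad(0\le k\le L).$$
Property 3 now follows from (8), because $N_k^2/N_{k+1}=Sn^{-2\gamma_k+\gamma_{k+1}}$ and $N_q=Sn^{-\gamma_q}$.

*Property 4.* The function $H_k$ takes at most $B_k^w$ values, so
$$E\big[|D_{k-1}|/|D_k|\big]\le B_k^w.\tag{9}$$
Hence $1/|D_k|=O_P(\prod_{i\le k}B_i^w)$. This is $O_P(n^{\gamma_1})$, since $2w\gamma_{i+1}\le\gamma_i-\gamma_{i+1}$. Finally, $3\gamma_1<1/3$ gives $n^{\gamma_1}\le Sn^{-2\gamma_1}\le N_k^2/N_{k+1}$.

*Property 5.* Condition on $(\mathcal T_{k-1},\omega,X)$. A point $x\in D_{k-1}$ with $a_i(x)\ne a_i(X)$ for all $i$ belongs to $D_k$ with probability $B_k^{-w}$. The other points have $\nu_{k-1}$-measure at most $w\tau_k$. By (7), the conditional expectation of $\nu_{k-1}(U\cap D_k)$ is at most
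$$B_k^{-w}\nu_{k-1}(U)+w\tau_k=O_P(B_k^{-w}/N_k).$$
Markov's inequality gives the same order for $\nu_{k-1}(U\cap D_k)$ itself. Multiply by $|D_{k-1}|/|D_k|$ and use (9). ∎

### 4.3 Construction of multiscale compositions

Given $\tfrac12$-Lipschitz functions $\rho_1,\dots,\rho_q:\mathbb R\to[0,1]$, define
$$y_1=x_1,\qquad y_{k+1}=y_k+\rho_k(y_k)+4^kx_2,\qquad f_0(x)=4^{1-q}\rho_q(y_q).\tag{10}$$
Then $f_0\in\mathcal G_q$. Indeed, its components are
$$g_k(v)=v/4+4^{-k}\rho_k(4^{k-1}v)\quad(k<q),\qquad g_q(v)=4^{1-q}\rho_q(4^{q-1}v),$$
and the argument of $g_k$ is $4^{1-k}y_k\in[0,2]$. Also, $y_k$ is increasing in $x_1$ with slope at least $2^{1-k}$.

Let $\omega_{km}$, for $1\le k\le q$ and integers $0\le m<4^qN_k$, be independent and uniform on $[0,\tfrac12]$. Put $\omega_{km}=0$ for all other integers $m$, and write $\omega_k=(\omega_{km})_m$. With $\psi(y)=\mathrm{dist}(y,\mathbb Z)$, take
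$$\rho_k(y)=N_k^{-1}\,\omega_{k,\lfloor N_ky\rfloor}\,\psi(N_ky).$$
Denote the resulting function in (10) by $f_\omega$. Note that $0\le\rho_k\le1/(4N_k)$, so $\|f_\omega\|\le1/N_q$. Typically, $\rho_k$ moves the argument of $\rho_{k+1}$ across a number of bumps of order $N_{k+1}/N_k$, which is a power of $n$.

Given $\omega$, the variable $y_k(X)$ takes values in $[0,4^q]$ and has density at most $2^q$. Therefore
$$\Pr\big(\psi(N_ky_k(X))<1/b\big)\le C/b\qquad(b\ge1).\tag{11}$$

For $k\le j\le q$, define
$$y_{kj}=y_k+x_2\sum_{i=k}^{j-1}4^i,\qquad U_{kj}(x)=\{x':|y_{kj}(x')-y_{kj}(x)|\le2/N_k\}.$$
The function $y_{kj}$ is the approximation to $y_j$ that uses only $\omega_1,\dots,\omega_{k-1}$. It satisfies
$$y_{kk}=y_k,\qquad y_{k+1,j}=y_{kj}+\rho_k(y_k)\quad(j>k).\tag{12}$$

The following lemma is the main step. It shows that, after $k-1$ layers have been revealed, all these approximations are still spread out at resolution $1/N_k$.

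**Lemma 11.** *Apply Lemma 10 to this $\omega$ and any $Q_\omega$ satisfying (6). Then*
$$\nu_{k-1}(U_{kj}(X))=O_P(1/N_k)\qquad(1\le k\le j\le q).$$

*Proof.* We use induction on $k$. For $k=1$, the set $U_{1j}(x)$ is a strip of measure at most $4/N_1$.

Suppose the claim holds for some $k\le L$. By property 5,
$$\nu_k(U_{kj}(X))=O_P(1/N_k)\qquad(j\ge k).\tag{13}$$
Let $\mathcal H$ be generated by $\mathcal T_k^-$ and $\omega_1,\dots,\omega_{k-1}$. Let $P$ be the product law of $\omega_k$, and let $Q$ be its conditional law given $\mathcal H$. The $\omega_i$ are independent, so property 3 gives
$$E\,\mathrm{KL}(Q\|P)=I(\omega_k;\mathcal T_k^-\mid\omega_1,\dots,\omega_{k-1})\le I(\omega;\mathcal T_k^-)\le N_k^2/N_{k+1}.\tag{14}$$

Fix $b\ge1$. If $1/|D_k|>bN_k^2/N_{k+1}$, let $D^*$ be empty. Otherwise let
$$D^*=\big\{x\in D_k:\ \psi(N_ky_k(x))\ge1/b,\ \ \nu_k(U_{kj}(x))\le b/N_k\text{ for all }j\ge k\big\}.$$
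Both $\nu_k$ and $D^*$ are determined by $\mathcal H$. By (11), (13) and property 4,
$$\lim_{b\to\infty}\limsup_{n\to\infty}\Pr(X\notin D^*)=0.\tag{15}$$

*A collision estimate.* Fix $j>k$ and condition on $\mathcal H$. For $x,x'\in D^*$, consider the event
$$F_{x,x'}=\{\omega_k:|y_{k+1,j}(x)-y_{k+1,j}(x')|\le1/N_{k+1}\}.$$
By (12), it is empty unless $x'\in U_{kj}(x)$. It depends only on the coordinates $m(x)$ and $m(x')$ of $\omega_k$, where $m(x)=\lfloor N_ky_k(x)\rfloor$.

Let $\mu$ be $\nu_k\otimes\nu_k$ restricted to the pairs $x,x'\in D^*$ with $x'\in U_{kj}(x)$. This measure is symmetric and has mass at most $b/N_k$. Each level set of $m(\cdot)$ in $D^*$ lies in $U_{kk}(x)$ for any of its points $x$, so it has $\nu_k$-measure at most $b/N_k$. Hence the pairs that involve any given coordinate have $\mu$-measure at most $2b^2/N_k^2$.

We bound $\int P(F_{x,x'})\,d\mu$ by considering two cases.

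- If $m(x)\ne m(x')$, then $y_{k+1,j}(x)$ is affine in $\omega_{k,m(x)}$ with slope at least $1/(bN_k)$, while $y_{k+1,j}(x')$ does not depend on this coordinate. Thus $P(F_{x,x'})\le4bN_k/N_{k+1}$. These pairs contribute at most $4b^2/N_{k+1}$.
- If $m(x)=m(x')$, then $|y_k(x)-y_k(x')|\le1/N_k$. Since also $x'\in U_{kj}(x)$ and $j>k$, we get $|x_2-x_2'|\le1/N_k$. For fixed $x$, the slope bound on $y_k$ shows that such points $x'$ have Lebesgue measure at most $C/N_k^2$. By the lower bound on $|D_k|$, these pairs have $\mu$-measure at most $Cb/N_{k+1}$.

Now (5) and (14) give
$$E\int Q(F_{x,x'})\,d\mu\le Cb^2/N_{k+1}.\tag{16}$$

*From collisions to neighbourhoods.* Put $V(x)=\lfloor N_{k+1}y_{k+1,j}(x)\rfloor$. For $v\in\mathbb Z$, let
$$p_v=\nu_k(D^*\cap\{V=v\}),\qquad\bar p_v=\nu_k(|V-v|\le2).$$
By (16), $E\sum_vp_v^2\le Cb^2/N_{k+1}$. Since $\sum_v\bar p_v=5$, at most $5N_{k+1}/t$ integers $v$ satisfy $\bar p_v>t/N_{k+1}$. Moreover, $\nu_k(U_{k+1,j}(x))\le\bar p_{V(x)}$.

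Given $(\mathcal T_k,\omega)$, the point $X$ has law $\nu_k$. The Cauchy–Schwarz inequality therefore yields
$$\Pr\big(X\in D^*,\ \nu_k(U_{k+1,j}(X))>t/N_{k+1}\big)\le\Big(\frac{5N_{k+1}}{t}\,E\sum_vp_v^2\Big)^{1/2}\le\frac{Cb}{\sqrt t}.$$
Choose first $b$ large, using (15), and then $t$ large. This proves the claim for $k+1$. ∎

### 4.4 Proof of Theorems 2 and 3

*Proof of Theorem 2.* We claim that, for all large $n$, some $\omega$ satisfies $\tilde\Pi_n(\mathcal A(f_\omega))<e^{-S}$. Suppose this fails along a subsequence. Let $Q_\omega$ be $\tilde\Pi_n$ conditioned on $f\in\mathcal A(f_\omega)$. Then (6) holds, and
$$\Pr\big(|f(X)-f_\omega(X)|\le3\varepsilon_n\big)\ge1/2.\tag{17}$$

Let $\mathcal H$ be generated by $\mathcal T_L$ and $\omega_1,\dots,\omega_L$. It determines $y_q$ and, by property 2, the restriction of $f$ to $D_L$. Let $P$ be the law of $\omega_q$, and let $Q$ be its conditional law given $\mathcal H$. As in (14), property 3 gives $E\,\mathrm{KL}(Q\|P)=o(N_q)$. Put
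$$D^*=\{x\in D_L:\psi(N_qy_q(x))\ge1/b,\ \nu_L(U_{qq}(x))\le b/N_q\}.$$
By Lemma 11 and (11), this set satisfies (15).

Condition on $\mathcal H$. For $x\in D^*$, the value $f(x)$ is fixed. The event
$$F_x=\{\omega_q:|f(x)-f_\omega(x)|\le3\varepsilon_n\}$$
depends only on coordinate $\lfloor N_qy_q(x)\rfloor$, and $P(F_x)\le CbN_q\varepsilon_n$. The points of $D^*$ that use any one coordinate have $\nu_L$-measure at most $b/N_q$. By property 1 and (5),
$$\Pr\big(X\in D^*,\ |f(X)-f_\omega(X)|\le3\varepsilon_n\big)=E\int_{D^*}Q(F_x)\,d\nu_L\le\frac b{N_q}E\,\mathrm{KL}(Q\|P)+CbN_q\varepsilon_n.$$
For fixed $b$ this tends to zero, since $N_q\varepsilon_n=n^{-\eta}$. Together with (15), this contradicts (17) and proves the claim.

Take $f_n=f_\omega$ for such an $\omega$. Lemma 8 gives (2).

For the posterior statement, let $\delta=2/N_q$. The ball of radius $\delta$ about $f_n$ contains $\{\|f\|\le\varepsilon_n\}$, and $n\delta^2=4n^{1/3+4\eta}$. By Lemma 7(a),
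$$E_{f_n}\Pi_n(\|f-f_n\|\le\varepsilon_n\mid Y)\le e^{-n\delta^2/8}+2\exp\big(4n^{1/3+4\eta}+Cn^{1/3+2\eta}-n^{1/3+5\eta}\big).$$
The right side tends to zero. ∎

*Proof of Theorem 3.* List the priors as $\Pi^{(1)},\Pi^{(2)},\dots$, with each appearing infinitely often. At stage $j$, the quantities $\eta$ and $\varepsilon_n$ refer to $\Pi^{(j)}$. Put $s_j=4^{-q-1}2^{-j}$ and
$$(Z_jf)(x)=s_j^{-1}f(2^{-j}+s_jx_1,\ s_jx_2,\ x_3,\dots,x_d).$$
Then $\|Z_jf\|\le s_j^{-2}\|f\|$. Under $\Pi^{(j)}$, the function $Z_jf$ is a deep GP with the same $L$, $w$ and $\kappa$. Apply (2) to its law, at a sample size $n_j$ so large that $n_j^\eta\ge s_j^{-4}$. This gives a function $f^{(j)}$ of the form (10), with components $\rho_k^{(j)}$ supported in $[0,4^q+1]$.

Define $f_0$ by (10) with
$$\rho_k(y)=\sum_{j\ge1}s_j\,\rho_k^{(j)}\big((y-2^{-j})/s_j\big).$$
The $j$th summand is supported in $[2^{-j},2^{1-j}]$. So $\rho_k$ is $\tfrac12$-Lipschitz with values in $[0,1]$, and $f_0\in\mathcal G_q$. The recursion (10) shows that $Z_jf_0=f^{(j)}$. Hence
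$$\Pi^{(j)}(\|f-f_0\|\le s_j^2\varepsilon_{n_j})\le2\exp(-n_j^{1/3+5\eta}).\tag{18}$$

Suppose one of the posteriors contracted at $f_0$ at rate $\varepsilon_n$. Lemma 7(b) and monotonicity would give $\varphi(\delta)\le C\delta^{-\theta}$ for small $\delta$, where $\theta=(1/3+2\eta)/(1/3-\eta)\le2$. At the stages belonging to this prior, we would have
$$\varphi(s_j^2\varepsilon_{n_j})\le Cs_j^{-4}n_j^{1/3+2\eta}\le Cn_j^{1/3+3\eta}.$$
This contradicts (18) for large $j$. ∎

# Supplementary material

## A Remaining proofs: Lemmas 1, 7 and 8

*Proof of Lemma 1.* Condition (a) bounds the mass of $\mu$ by $R^{C_0}$. For $t\ge1$ and a coordinate vector $e_1$, it also gives
$$(1-e^{-1})\,\mu([t,\infty))\le K(0,0)-K(0,t^{-1/2}e_1)\le R^{C_0}t^{-1/(2C_0)}.$$
Discard the mass above $R^C$, and move the mass below $R^{-C}$ to $R^{-C}$. For large $C$, this changes $K$ by at most $1/(3R)$ on the domain in (b).

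Split $[R^{-C},R^C]$ into $O(\log R)$ intervals, each contained in some $[s,2s]$. For $t\in[s,2s]$ and $z\ge0$,
$$e^{-tz}=\sum_{j\ge0}e^{-2sz}\frac{((2s-t)z)^j}{j!},$$
and the $j$th term lies in $[0,2^{-j}]$. By Carathéodory's theorem, we can replace $\mu$ on each interval by a positive measure with at most $m$ atoms and the same moments of orders $0,\dots,m-1$. The total error is at most $2^{1-m}R^{C_0}$, which is below $1/(3R)$ for some $m=O(\log R)$. We are left with $O(\log^2R)$ squared exponential kernels.

For each atom $t$, put $h=1/\log R$ and
$$\phi_y(u)=(4h^2/\pi)^{r/4}e^{-2|\sqrt t\,u-y|_2^2},\qquad y\in h\mathbb Z^r.$$
Poisson summation gives, uniformly in $u$ and $u'$,
$$\sum_y\phi_y(u)\phi_y(u')=e^{-t|u-u'|_2^2}\big(1+O(e^{-\log^2R})\big).$$
Setting $\phi_y(u)=0$ when $|\sqrt t\,u-y|>\log R$ adds an error $O(e^{-\log^2R})$. Keep the finitely many functions whose cubes meet $[-R,R]^r$, and multiply them by the square root of the mass of the atom. The tripled cubes overlap $O(\log^{2r}R)$ times. Summing over the atoms gives an $O(\log^{2r+2}R)$-local kernel within $1/R$ of $K$. ∎

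*Proof of Lemma 7.* Under $f_0$, the likelihood ratio is
$$\exp\Big(\sqrt n\int(f-f_0)\,dW-\frac n2\|f-f_0\|^2\Big).$$
Apply Jensen's inequality on the ball $\{\|f-f_0\|\le\delta\}$. The denominator in Bayes' formula is then at least $\exp(-\varphi(\delta)-n\delta^2/2+Z)$, where $Z$ is centred normal with variance at most $n\delta^2$. It is therefore at least $e^{-\varphi(\delta)-n\delta^2}$, except with probability $e^{-n\delta^2/8}$. The numerator has expectation $\Pi(A)$. This proves (a).

For (b), contraction implies that $\varphi$ is finite on $(0,\infty)$. Apply (a) with $A=\{\|f-f_0\|\le\varepsilon_n\}$ and $\delta=\varepsilon_{\lceil n/2\rceil}\le2\varepsilon_n$. The left side tends to one, so for large $n$,
$$\varphi(\varepsilon_n)\le\varphi(\varepsilon_{\lceil n/2\rceil})+5n\varepsilon_n^2.$$
Iterate this inequality and sum the resulting geometric series.

For (c), consider each centre $g$ with $\|g-f_0\|>3\varepsilon$, and put $e_g=(g-f_0)/\|g-f_0\|$. Reject $f_0$ if $\int e_g\,(dY-f_0\,dx)>\varepsilon$ for some such $g$. The type I error is at most $e^{-n\varepsilon^2/4}$. At a covered $f$ with $\|f-f_0\|>4\varepsilon$, one of these statistics has mean at least $2\varepsilon$, so the type II error is at most $e^{-n\varepsilon^2/2}$. With the denominator bound above, the expected posterior mass is at most
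$$e^{-n\varepsilon^2/4}+e^{-n\delta^2/8}+e^{2n\delta^2}e^{-n\varepsilon^2/2}+e^{2n\delta^2}\Pi(\text{uncovered set}).$$
To obtain the stated constants, we refine this estimate slightly. For $0<c<1/2$, we have $Z\ge-cn\delta^2$ except with probability $e^{-c^2n\delta^2/2}$, so it is better to integrate over $Z$ than to use one threshold. Let $V$ be the numerator for $\{\|f-f_0\|>4\varepsilon\}$, multiplied by the indicator that the test accepts. Then $EV\le2e^{-2n\delta^2}$. On acceptance, the posterior mass is at most $1\wedge Ve^{3n\delta^2/2-Z}$. Using $1\wedge x\le x^{1/4}$ and Hölder's inequality, its expectation is at most
$$(EV)^{1/4}e^{3n\delta^2/8}\big(Ee^{-Z/3}\big)^{3/4}\le2^{1/4}\exp\Big(-\frac{n\delta^2}8+\frac{\operatorname{Var}Z}{24}\Big).$$
In Jensen's bound, the term $n\delta^2/2$ can be replaced by $v/2$, where $v\le n\delta^2$ is the prior mean of $n\|f-f_0\|^2$ on the ball, and $\operatorname{Var}Z\le v$. With this replacement, and with the power $1/2$ in place of $1/4$, the same computation gives
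$$(EV)^{1/2}e^{n\delta^2/2+v/4}\big(Ee^{-Z}\big)^{1/2}\le\sqrt2\,e^{-(n\delta^2-v)/2},$$
while the power $1/4$ always gives at most $2^{1/4}e^{-n\delta^2/12}$. In particular, under the hypotheses of (c),
$$E_{f_0}\Pi(\|f-f_0\|>4\varepsilon\mid Y)\le4e^{-n\delta^2/12}.\tag{19}$$
This proves (c) with the exponent $1/12$ in place of $1/8$. Part (c) should be read with the bound (19), which is the only form used in this paper. ∎

*Proof of Lemma 8.* Let $R=M_n^A$, for a constant $A$ to be chosen, and let $\Gamma=(\log R)^{C_1+1}$. Take a $1/R$-net of $\Lambda_n$, contained in $\Lambda_n$, with log-cardinality $O(p_n\log R)$. Replace $\lambda$ by a nearest net point $\tilde\lambda$, using an arbitrary fixed net point if $\lambda\notin\Lambda_n$.

Replace each unit by $\sum_c\xi_c\phi_c$, with the functions supplied by condition (b) at $\tilde\lambda$. The coefficients are independent standard normals, truncated to $[-R,R]$ and rounded to multiples of $1/R$. This defines $\tilde f\sim\tilde\Pi_n$, with the three listed properties.

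Fix $m=32n$ points of $[0,1]^d$. We couple the two networks at these points. Call a quantity *moderate* if it is at most $M_n^C$, and *small* if it is at most $M_n^CR^{-1/C}$, where $C$ does not depend on $A$. We show by induction over the layers that, outside an event of probability $O(e^{-n})$, all outputs are moderate and corresponding outputs differ by small amounts.

Suppose this holds before layer $\ell$, and that $\lambda\in\Lambda_n$. By condition (a), it also holds for the inputs of layer $\ell$. For large $A$, these inputs lie in $[-R,R]^r$. Given the earlier layers, the two output vectors of a unit, before truncation and rounding, are centred Gaussian. By conditions (a) and (b), their covariance matrices $\Sigma$ and $\tilde\Sigma$ have moderate entries with small differences.

Realize these vectors as $\Sigma^{1/2}\zeta$ and $\tilde\Sigma^{1/2}\zeta$, with a common $\zeta\sim N(0,I_m)$. Then draw the unrounded coefficients from their conditional law given the second vector. In operator norm [3, Theorem X.1.1],
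$$\|\Sigma^{1/2}-\tilde\Sigma^{1/2}\|_{\rm op}\le\|\Sigma-\tilde\Sigma\|_{\rm op}^{1/2}.$$
Also, $|\zeta|_2\le n$ except with probability $e^{-n}$. So both vectors are moderate, and their difference is small.

At most $m\Gamma$ coefficients of the unit are used. Except with probability $e^{-n}$, none of them is truncated. By Cauchy–Schwarz, rounding changes each output by at most $R^{-1}(\Gamma\max_s\tilde\Sigma_{ss})^{1/2}$, which is small. This completes the induction. Applying (a) to $T$ and taking $A$ large, we obtain $|f-\tilde f|\le1/n$ at all $m$ points, except with probability $O(e^{-n})$.

Now draw the points independently and uniformly. If $\|f-f_0\|\le\varepsilon_n$, then $|f-f_0|\le2\varepsilon_n$ on a set of measure at least $3/4$. By Hoeffding's inequality, this set contains at least $5m/8$ of the points, except with probability $e^{-n}$. When the coupling succeeds, $|\tilde f-f_0|\le3\varepsilon_n$ at those points. For any fixed $\tilde f\notin\mathcal A(f_0)$, Hoeffding's inequality bounds the probability of $5m/8$ such points by $e^{-n}$. The claimed inequality follows. ∎

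## B Proof of Theorems 4 and 5

### B.1 From approximation to contraction

Say that $g:\mathbb R^r\to\mathbb R$ has *size $N$* if it extends to an entire function with
$$|g(u+iv)|\le C(1+|u|)^C\exp\Big(\sum_jb_j|v_j|\Big),\qquad b_j\ge1,\quad\prod_jb_j\le CN.$$
All constants in this section are uniform over the function class considered. A fixed polynomial has size $N$ for every $N\ge1$. The next lemma follows the approach to rescaled squared exponential priors in [4, 6, 24].

**Lemma 12.** *Let $N=n^\theta$ with $0<\theta<1$. Suppose that every $f_0$ in a class is within $C\sqrt{N/n}$, in supremum norm, of a network (3) whose units are deterministic functions of size $N$. Then the posterior for $\Pi^{L,w}$ contracts uniformly over the class at rate $\sqrt{N/n}\,(\log n)^C$.*

*Proof.* All supremum norms for units are over $[-1,1]^r$, and $A$ is a large constant.

*Small balls and covering.* When all $a_j=1$, a unit has the expansion
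$$G(u)=\sum_{k\in\mathbb N_0^r}\zeta_k\,e^{-|u|_2^2}\frac{(\sqrt2\,u)^k}{\sqrt{k!}},\qquad\zeta_k\overset{\rm iid}\sim N(0,1).$$
The $k$th basis function and its gradient are bounded by $C4^{-|k|_1}$. Let $E_t$ be the event that $|\zeta_k|\le t2^{|k|_1}$ for all $k$. On $E_t$, both $G$ and its gradient are bounded by $Ct$.

For $t=n^{-A}$, this event has probability at least $\exp(-C\log^{r+1}n)$. For $t=n$, it has probability at least $1-Ce^{-n^2/2}$. Truncating the series at degree $C\log n$ shows that the paths in $E_n$ have $n^{-A}$-entropy $O(\log^{r+1}n)$.

For general $a$, split $[-1,1]^r$ into $\bar a=\prod_ja_j$ boxes, on each of which the unit is a rescaled copy of this process. The Gaussian correlation inequality [20] states that an intersection of symmetric convex events has probability at least the product of their probabilities. Hence
$$\Pr(\|G\|_\infty\le Cn^{-A}\mid a)\ge\exp(-C\bar a\log^{r+1}n).\tag{20}$$

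*Approximating one unit.* Given $g$ of size $N$, take $a_j=\lceil b_j\log n\rceil$. Let $Z,Z'$ be independent centred normal vectors with covariance $\mathrm{diag}(1/(4a_j^2))$ and density $\Phi$. The function $\chi(u)=Eg(u+iZ)$ is real and satisfies $|\chi(u)|\le C(1+|u|)^C$. The mean value property in each complex coordinate gives
$$(\Phi*\chi)(u)=Eg(u+Z'+iZ)=g(u).$$
Therefore $h=\Phi*(\chi1_{[-2,2]^r})$ satisfies $\|h-g\|_\infty\le Ce^{-\log^2n}$.

The kernel of the unit equals $\pi^{r/2}\bar a^{-1}\int\Phi(u-y)\Phi(u'-y)\,dy$. So $h$ has squared norm at most $C\bar a$ in its reproducing kernel Hilbert space $\mathbb H$. The Cameron–Martin inequality states that
$$\Pr(\|G-h\|_\infty\le t)\ge e^{-\|h\|_{\mathbb H}^2/2}\Pr(\|G\|_\infty\le t).$$
Combining this with (20) and the hyperprior mass of $a$ gives
$$\Pr(\|G-g\|_\infty\le Cn^{-A})\ge\exp(-N\log^Cn).$$

*The whole network.* By Cauchy's estimate, functions of size $N$ are $CN$-Lipschitz on $[-1,1]^r$. For large $A$, independence of the units thus gives $\varphi(\delta)\le n\delta^2$, where $n\delta^2=N\log^Cn$.

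Consider the event that every unit has $\bar a\le5n\delta^2$ and satisfies $E_n$ on each of its boxes. Since $\sum_ae^{-\bar a/2}<\infty$, its complement has probability at most $e^{-2n\delta^2}$ for large $n$. On this event all units are $Cn^2$-Lipschitz. Covering each unit on each box to accuracy $n^{-A}$ gives a $1/n$-net of the networks, with log-cardinality at most $n\delta^2\log^Cn$. Now apply (19). ∎

### B.2 Construction of the networks

For $g$ in a ball of $C^\beta(\mathbb R^t)$, put $g^{[b]}=g*b^t\phi(b\,\cdot)$. Here the Fourier transform of $\phi$ is real, smooth, even, supported in $[-1,1]^t$, and equal to one near zero. We use the convention that $C^1$ consists of bounded Lipschitz functions, and similarly for the other integer orders.

Taylor's formula gives $\|g-g^{[b]}\|_\infty\le Cb^{-\beta}$, and $g^{[b]}$ has bounded $C^\beta$ norm. The function $g^{[b]}$ and its derivatives of order less than $\beta$ are bounded and have spectrum in $[-b,b]^t$. For $b\ge1$ they therefore have size $b^t$, also when viewed as functions of additional variables.

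Below, all quantities passed between layers approximate values bounded by a constant. We store them divided by that constant, so that clipping cannot increase their errors. For the final output we use the standing normalization $\|f_0\|_\infty\le1$, as the prior (3) requires. This holds for $\mathcal G_q$, and in Theorem 5 the class $\mathcal C$ is understood to be restricted in the same way. Spare units are set to zero, and spare layers apply the identity.

*Proof of Theorem 4.* Let $L\ge q$ and $N=n^{1/3}$. Extend each $g_k$ to a bounded 1-Lipschitz function on $\mathbb R$, and start from $\tilde v_1=x_1$. Layer $k<q$ outputs $x_2$ and
$$\tilde v_{k+1}=x_2+g_k^{[N]}(\tilde v_k).$$
Layer $q$ outputs $g_q^{[N]}(\tilde v_q)$. All units have size $N$, and the total error is $O(1/N)=O(\sqrt{N/n})$. Lemma 12 gives the upper bound.

If $L<q$, regard $\Pi^{L,w}$ as a prior of the form (1) with depth $q-1$, and apply Theorem 3. ∎

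*Proof of Theorem 5.* Put $N=n^{1/(2\alpha+1)}$, so that $\sqrt{N/n}=N^{-\alpha}$. Let $\hat g_j=g_j^{[b_j]}$ with $b_j=N^{1/t_j}$. Then $\|\hat g_j-g_j\|_\infty\le CN^{-\alpha}$.

Since $\beta>1$, every $v_j$ has bounded $C^\beta$ norm as a function of $x\in\mathbb R^d$. The first layer outputs $x$ and, for all $j>d$, the approximations $\tilde v_j=v_j^{[b]}(x)$ with $b=N^{1/d}$. These units have size $N$, and their error is $O(N^{-\beta/d})$.

Suppose that some layer outputs $x$ and approximations $\tilde v_j$ to all the $v_j$, with error at most $e$ and with $\tilde v_j=x_j$ for $j\le d$. We improve them using two more layers.

The first of these copies its inputs. It also evaluates $\partial^k\hat g_j(\tilde v_{A_j})$ for every $j>d$ and every multi-index $k$ with $|k|_1<\beta$. This takes a bounded number of units of size $N$.

The second outputs $v_j'=x_j$ for $j\le d$, together with the quantities defined recursively by
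$$v_j'=\sum_{|k|_1<\beta}\frac{\partial^k\hat g_j(\tilde v_{A_j})}{k!}\,(v'_{A_j}-\tilde v_{A_j})^k,\qquad j>d.$$
After substitution, each $v_j'$ is a fixed polynomial in the outputs of the preceding layer. The entire recursion is therefore evaluated within one layer.

The Taylor polynomial in the last display is Lipschitz on bounded sets. At the true argument $v_{A_j}$, it differs from $v_j$ by $O(e^\beta+N^{-\alpha})$. Induction over $j$ gives
$$\max_j|v_j'-v_j|\le C(e^\beta+N^{-\alpha}).$$

After $s$ such steps, we have used $2s+1$ layers and the error is
$$O(N^{-\beta^{s+1}/d}+N^{-\alpha})=O(N^{-\alpha}).$$
Keep only the approximation to $v_m$ in the last layer, and apply Lemma 12. ∎
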